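# The Second-Order Cost of Additive Superposition under a Sum Power Constraint in Gaussian Broadcast Channels with Heterogeneous Blocklengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study additive superposition codes, which transmit the sum of one word from each user's codebook, on the two-user Gaussian broadcast channel with heterogeneous blocklength constraints (HB-GBC). A message pair that violates the sum power constraint counts as an error. We assume independent noises and unequal gains, with the stronger user decoding no later than the weaker one. We determine the exact second-order region of this class at every boundary point of the capacity region where both users have positive power in the shared symbols. The outer bound holds for arbitrary codebooks and decoders, and composite shell codes with partial early decoding attain it. The region is strictly smaller than that of general codes. For equal blocklengths and error probability tending to zero, the ratio of the two second-order back-offs has supremum $1+\sqrt2$. An encoder that selects among $K$ additive codes still has a loss of order $1/K$.

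## I. Introduction

Low-latency services use short codewords, so the $\sqrt n$ term in the number of transmissible bits matters [1]. When one transmitter serves users with different deadlines, the natural model is the HB-GBC. Lin et al. [2] showed that the stronger user can cancel interference before it has received the whole interfering codeword, a technique called early decoding. Mross, Lin and Jorswieck [3] improved this scheme with composite shell codes and derived a Sato-type outer bound. Their inner and outer bounds do not meet.

The encoders in [2], [3] are *additive*, as in Cover's original scheme [4]: they send $a(m_1)+b(m_2)$. The transmitted energy then contains the cross term $2\langle a(m_1),b(m_2)\rangle$, which neither codebook controls alone. Under the sum power constraint, [2] declares an error when the energy is too large and makes this event rare with a fixed power back-off. We ask how far such schemes can be improved when the codebooks and decoders are arbitrary.

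The closest results concern general encoders with equal blocklengths. Tuninetti et al. [5] gave second-order inner bounds, and Tan [6] recently determined the second-order region. To first order, superposing two independent codebooks is never worse than letting the satellite codeword depend on both messages [7]. We show that Tan's region is nevertheless out of reach for additive codes, and we find the region that replaces it.

Under the assumptions of Section II, our contributions are the following.

- We prove an outer bound for all additive codes and every blocklength ratio. For equal blocklengths it is strictly tighter than the bound obtained from [6].
- We attain this bound with composite shell codes. The stronger user decodes only part of the other message, so no early decoding condition is needed.
- We quantify the cost of additivity. For equal blocklengths and vanishing error probability, the back-off grows by a factor with supremum $1+\sqrt2$. No fixed number of alternative additive codes removes the loss.

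Several tools come from earlier work. Controlling information densities by the Gaussian Poincaré inequality follows [8], [9], and an auxiliary Gaussian observation also appears in [6]. Splitting an inner product into a diffuse and a low-dimensional part appears in Tan's multiple-access converse [10]. Our treatment of the diffuse part follows Sudakov's concentration argument for typical projections [11]; related anti-concentration results underlie the gap-Hamming lower bound [12]. The effect of the cross term for *random* shell codes is known from [13], [14]. The new point is that no choice of additive codebooks avoids it.

Section II gives the model. Sections III and IV contain the outer bound and the matching scheme. Section V quantifies the loss, and Section VI evaluates an example.

## II. Preliminaries and System Model

### A. Notation

Logarithms are natural, $Q$ is the Gaussian tail function, and $x_+=\max\{x,0\}$. We write
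$$\mathsf C(x)=\tfrac12\log(1+x),\qquad \mathsf V(x)=\frac{x(x+2)}{2(1+x)^2}.$$
The density of $\mathcal N(0,vI)$ is $\varphi_v$, in the dimension of its argument. The symbol $o_P$ refers to convergence in probability. Constants $c,C>0$ do not depend on $n$ and may change between lines.

### B. System Model

Fix $p\in(0,1]$, $\bar p=1-p$, gains $h_2>h_1>0$ and a power $P>0$. User 1 observes $n$ symbols, and user 2 observes the first $d=\lceil pn\rceil$. After dividing by $\sqrt{h_k}$, the outputs are
$$Y_{k,i}=x_i+Z_{k,i},\qquad Z_{k,i}\sim\mathcal N(0,N_k),\qquad N_k=1/h_k .$$
All noise variables are independent. We identify $\mathbb R^d$ with the first $d$ coordinates of $\mathbb R^n$ and write $Z_1'$ for that part of $Z_1$.

**Definition 1.** An *additive code* consists of words $a(m_1)\in\mathbb R^n$, $m_1\le M_1$, words $b(m_2)\in\mathbb R^d$, $m_2\le M_2$, and two decoders. The input is $x=a(m_1)+b(m_2)$. A transmission *succeeds* if $\|x\|^2\le nP$ and both users decode their own messages. The messages are independent and uniform.

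Sending a fixed dummy word whenever the constraint is violated changes the success probability by at most $1/(M_1M_2)$, so that convention is covered too.

We call the words of user 1 *rows* and those of user 2 *columns*, and we identify each word with its message. Let $A$ and $B$ be the random row and column. Define
$$z(a,b)=\frac{nP-\|a+b\|^2}{2\sqrt n},\qquad s(a,b)=\mathbb 1\{z(a,b)\ge0\}\,s_1(a,b)\,s_2(a,b),$$
where $s_k(a,b)$ is the probability that user $k$ decodes correctly when $a+b$ is sent. The success probability is $\mathbb E\,s(A,B)$.

Fix $0<P_2<P$ and $P_1=P-P_2$. We work at the rate pair
$$R_1=\mathsf C(h_1P)-p\,\mathsf C(h_1P_2),\qquad R_2=p\,\mathsf C(h_2P_2).$$
The HB-GBC is a product of two degraded channels, so its capacity region is known [15]. These pairs are the boundary points at which both users have positive power in the first $d$ symbols. For $p=1$ they form the whole curved boundary except its endpoints. The message sizes satisfy
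$$\log M_k=nR_k+L_k\sqrt n+o(\sqrt n),\qquad k=1,2. \tag{1}$$

Put $\tau=P+N_1$ and $\tau_k=P_2+N_k$, and define
$$\mu_1=\tau,\qquad \mu_2=\frac{\tau\tau_2}{\tau_1},\qquad \ell=\mu_1L_1+\mu_2L_2,$$
$$V_1=\mathsf V(h_1P)+p\mathsf V(h_1P_2)-\frac{pP_2(P+2N_1)}{\tau\tau_1},\qquad V_2=p\mathsf V(h_2P_2),$$
$$\sigma_0=\sqrt{pP_1P_2},\qquad \sigma_k=\mu_k\sqrt{V_k}\quad(k=1,2).$$
Finally, let $T\sim\mathcal N(0,\sigma_0^2)$ and
$$\psi_\ell(z,\theta)=\mathbb 1\{z\ge0\}\,Q\!\left(\frac{z+\ell-\theta}{\sigma_1}\right)Q\!\left(\frac{\theta}{\sigma_2}\right),$$
$$\Psi(\ell)=\max_{\beta,\theta\in\mathbb R}\mathbb E\,\psi_\ell(\beta-T,\theta),\qquad \Psi_0(\ell)=\max_{\theta\in\mathbb R}\psi_\ell(0,\theta). \tag{2}$$
Here $T$ represents the cross term, $\beta$ the power back-off, and $\theta$ a small shift of power between the users.

Both objectives vanish at infinity, so the maxima exist. The functions $\Psi$ and $\Psi_0$ are continuous and decrease strictly from 1 to 0. For $p=1$, the second-order region of general codes at error probability $\epsilon$ is $\{\Psi_0(\ell)\ge1-\epsilon\}$ [6, Theorem 1 and (34)].

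## III. An Outer Bound for Additive Codes

### A. The Cross Term

One might hope to design the codebooks so that the energy concentrates just below $nP$. The next lemma shows that, if user 1 can decode, the energy retains an independent Gaussian component.

**Lemma 1.** Consider additive codes with $\log M_1=nR_1+o(n)$. Let $A$ be a uniform row and $B$ an independent column with any distribution. Suppose that $\|A\|,\|B\|\le C\sqrt n$ and
$$D\big(P_{B+Z_1'}\,\|\,\mathcal N(0,\tau_1I_d)\big)=o(n). \tag{3}$$
Then every bounded, upper semicontinuous $g\ge0$ that vanishes at $\pm\infty$ satisfies
$$\limsup_{n\to\infty}\mathbb E\min\{s(A,B),\,g(z(A,B))\}\le\sup_\beta\mathbb E\,g(\beta-T).$$

The proof is in Appendix B.

### B. The Outer Bound

**Theorem 1.** In the setting of Section II, every sequence of additive codes satisfying (1) obeys, for each $\lambda\in[0,1)$,
$$\limsup_{n\to\infty}\mathbb E\big(s(A,B)-\lambda\big)_+\le\sup_{\beta,\theta}\mathbb E\big(\psi_\ell(\beta-T,\theta)-\lambda\big)_+ .$$
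In particular, its success probability is at most $\Psi(\ell)+o(1)$.

The case $\lambda>0$ is used in Section V. The proof is in Appendix C and has three main parts.

- The two decoding requirements force the minimum mean-square error (MMSE) curve of $B$ to be nearly Gaussian, except very close to the signal-to-noise ratios $0$ and $h_2$.
- Both information densities are then approximately quadratic in the noise. This bounds $s(a,b)$ by a function of $z(a,b)$ on a positive fraction of the columns.
- After conditioning on a very noisy observation of $B$, condition (3) holds and Lemma 1 applies.

## IV. A Matching Achievability Scheme

A composite shell word [3] has a *head* of length $d$ and a *tail* of length $n-d$, each on its own sphere. We use such words for user 1 and shell words for user 2, and we let many messages of user 1 share a head. User 2 decodes and removes only the head, which we call *partial early decoding*. User 1 decodes head and tail jointly.

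**Theorem 2.** In the setting of Section II and under (1), the largest success probability of an additive code converges to $\Psi(\ell)$.

The upper bound is Theorem 1, and the scheme is analyzed in Appendix D.

For $\epsilon\in(0,1)$, define the back-offs $\mathsf B(\epsilon)$ and $\mathsf B_0(\epsilon)$ by
$$\Psi(-\mathsf B(\epsilon))=\Psi_0(-\mathsf B_0(\epsilon))=1-\epsilon .$$
By Theorem 2, additive codes satisfying (1) with limiting error probability at most $\epsilon$ exist if and only if
$$\mu_1L_1+\mu_2L_2\le-\mathsf B(\epsilon). \tag{4}$$

## V. The Cost of Additivity

### A. The Size of the Loss

Let $\Sigma=\sigma_0+\sqrt{\sigma_0^2+\sigma_1^2}+\sigma_2$ and $\Sigma_0=\sigma_1+\sigma_2$.

**Corollary 1.** For all parameters in Section II and all $\epsilon\in(0,1)$, we have $\mathsf B(\epsilon)>\mathsf B_0(\epsilon)$ and
$$\Sigma\,Q^{-1}(\epsilon)\le\mathsf B(\epsilon)\le\Sigma\,Q^{-1}(\epsilon/3),\qquad \Sigma_0Q^{-1}(\epsilon)\le\mathsf B_0(\epsilon)\le\Sigma_0Q^{-1}(\epsilon/2). \tag{5}$$
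Hence $\mathsf B(\epsilon)/\mathsf B_0(\epsilon)\to\Sigma/\Sigma_0$ as $\epsilon\to0$. The supremum of $\Sigma/\Sigma_0$ is $1+\sqrt2$, both over all parameters and over those with $p=1$.

*Proof.* We have $\psi_\ell(z,\theta)<\Psi_0(\ell)$ for $z\ne0$. Since the maximum in (2) is attained, $\Psi<\Psi_0$.

Let $G_1,G_2$ be standard Gaussian variables, independent of each other and of $T$. The objective defining $\Psi$ is the probability that
$$T\le\beta,\qquad \sigma_1G_1+T\ge\ell+\beta-\theta,\qquad \sigma_2G_2\ge\theta .$$
For it to be at least $1-\epsilon$, each event must have probability at least $1-\epsilon$. Probability $1-\epsilon/3$ for each is sufficient. Adding the three threshold conditions eliminates $\beta$ and $\theta$ and gives the bounds on $\mathsf B$. The same argument with two events gives those on $\mathsf B_0$.

By (8) in Appendix A, $\sigma_1\ge\sqrt{p/2}\,(P-\tau P_2/\tau_1)$. Also $\sigma_2\ge\sqrt{p/2}\,\tau P_2/\tau_1$. Thus $\Sigma_0\ge\sqrt{p/2}\,P\ge\sqrt2\,\sigma_0$, and
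$$\Sigma\le\Sigma_0+2\sigma_0\le(1+\sqrt2)\Sigma_0 .$$
For $p=1$, $P_2=P/2$ and $P\to\infty$, the vector $(\sigma_0,\sigma_1,\sigma_2)/P$ tends to $(1/2,0,1/\sqrt2)$. The constant is therefore sharp. ∎

### B. Selecting among Several Additive Codes

A *$K$-mode code* has $K$ pairs of codebooks. For each message pair, the encoder chooses a mode $j$ by any rule and sends $a_j(m_1)+b_j(m_2)$. Violations still count as errors. This includes $K$ gain settings as well as selected mapping [16].

Let $\mathsf S_{n,K}$ be the best success probability of such a code, and put $w_K=\sigma_0\sqrt{2\pi}/K$. For independent copies $T_1,\dots,T_K$ of $T$, let $z_K=\min\{-T_j:T_j\le0\}$. We set $\min\emptyset=\infty$ and $\psi_\ell(\infty,\theta)=0$.

**Theorem 3.** In the setting of Section II, under (1) and for fixed $K$,
$$\max_\theta\mathbb E\,\psi_\ell(z_K,\theta)\le\liminf_{n}\mathsf S_{n,K}\le\limsup_n\mathsf S_{n,K}\le\frac1{w_K}\int_0^{w_K}\Psi_0(\ell+z)\,dz. \tag{6}$$
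As $K\to\infty$, the loss relative to $\Psi_0(\ell)$ lies between $(\frac12-o(1))|\Psi_0'(\ell)|w_K$ and $(1+o(1))|\Psi_0'(\ell)|w_K$.

*Proof.* The lower bound is proved in Appendix D. For the upper bound, let $s^{(j)}$ be the conditional success probability when mode $j$ is used. For every $\lambda\in[0,1)$,
$$\max_j s^{(j)}\le\lambda+\sum_j(s^{(j)}-\lambda)_+ .$$
Apply Theorem 1 to each mode. The density of $T$ is at most $1/(\sigma_0\sqrt{2\pi})$, and $\psi_\ell(z,\theta)\le\Psi_0(\ell+z)$. Hence
$$\limsup_n\mathsf S_{n,K}\le\lambda+\frac1{w_K}\int_0^\infty\big(\Psi_0(\ell+z)-\lambda\big)_+dz .$$
Choosing $\lambda=\Psi_0(\ell+w_K)$ gives (6).

Since $Q$ is strictly log-concave, $\psi_\ell(0,\cdot)$ has a unique maximizer $\theta^*$, and $\Psi_0'(\ell)=\partial_z\psi_\ell(0^+,\theta^*)<0$. A Taylor expansion of the right side of (6) gives the factor $\frac12$. The left side falls short of $\Psi_0(\ell)$ by at most
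$$\int_0^\infty|\partial_z\psi_\ell(z,\theta^*)|\left(\tfrac12+Q(z/\sigma_0)\right)^Kdz=(1+o(1))|\Psi_0'(\ell)|w_K. \qquad ∎$$

Letting $K$ grow slowly shows that general codes attain $\Psi_0(\ell)$ for every $p$. The region (4) is therefore strictly smaller than the general one for heterogeneous blocklengths as well.

## VI. Numerical Results

We take a setting from [3], namely $P=10$, $h_1=1$, $h_2=10$, $p=0.9$ and $\epsilon=2\cdot10^{-6}$, and choose $P_2=5$. Then $(\mu_1,\mu_2)=(11,9.35)$ and $(\sigma_0,\sigma_1,\sigma_2)\approx(4.74,3.73,6.27)$. The bounds (5) give
$$78.6\le\mathsf B(\epsilon)\le82.5,\qquad 46.1\le\mathsf B_0(\epsilon)\le47.6 .$$
The best additive code thus has a back-off at least 1.65 times one that general codes achieve. In the normal approximation, it needs at least 2.7 times the blocklength to come equally close to this boundary point.

## VII. Conclusion

We have determined the second-order limit of additive superposition on the HB-GBC when sum power violations count as errors, at the boundary points where the users overlap. Composite shell codes with partial early decoding reach this limit. Any further second-order gain requires a non-additive encoder. Individual power constraints, equal gains and correlated noises are not covered.

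## Appendix

### A. Two Auxiliary Lemmas

For $x\in\mathbb R^k$, $Z\sim\mathcal N(0,NI_k)$ and $v>0$, direct expansion gives
$$\log\frac{\varphi_N(Z)}{\varphi_{v+N}(x+Z)}=k\,\mathsf C(v/N)+\frac{\|x\|^2-kv}{2(v+N)}+H_{v,N}(x,Z), \tag{7}$$
where
$$H_{v,N}(x,Z)=\frac{\langle x,Z\rangle}{v+N}-\frac{v(\|Z\|^2-kN)}{2N(v+N)} .$$

**Lemma 2.** Let $x\in\mathbb R^n$ and $b\in\mathbb R^d$ satisfy $\|x\|^2=nP+o(n)$, $\|b\|^2=dP_2+o(n)$ and $\langle x,b\rangle=dP_2+o(n)$. Then
$$\frac{H_{P,N_1}(x,Z_1)-H_{P_2,N_1}(b,Z_1')}{\sqrt n}\Rightarrow\mathcal N(0,V_1),\qquad \frac{H_{P_2,N_2}(b,Z_2)}{\sqrt n}\Rightarrow\mathcal N(0,V_2).$$
The same holds if the powers and noise variances are perturbed by $o(1)$.

*Proof.* Rotate the first $d$ and the last $n-d$ coordinates separately, so that the linear coefficients are constant on each block. Each numerator is then a sum of independent centered terms with bounded third moments, and the Berry–Esseen theorem applies. The first variance tends to
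$$N_1\left[\frac{P-pP_2}{\tau^2}+pP_2\Big(\frac1{\tau_1}-\frac1\tau\Big)^2\right]+\frac p2\Big(\frac P\tau-\frac{P_2}{\tau_1}\Big)^2+\frac{\bar pP^2}{2\tau^2}=V_1>0, \tag{8}$$
and the second tends to $V_2$. ∎

**Lemma 3.** Suppose that $\|B\|\le C\sqrt n$ and (3) holds.

(i) For fixed $c>0$, $\Pr[B+Z_1'\in\mathcal E]\to0$ uniformly over sets $\mathcal E$ of $\mathcal N(0,\tau_1I_d)$-measure at most $e^{-cn}$.

(ii) $\mathbb E\big|\|\Pi B\|^2-P_2\operatorname{tr}\Pi\big|=o(n)$ uniformly over orthogonal projections $\Pi$ of $\mathbb R^d$.

*Proof.* By data processing, the probability in (i) is at most $(o(n)+\log2)/(cn)$. Part (i) and the chi-square tail bound give $\|\Pi(B+Z_1')\|^2=\tau_1\operatorname{tr}\Pi+o_P(n)$. By Chebyshev's inequality, the same quantity equals $\|\Pi B\|^2+N_1\operatorname{tr}\Pi+o_P(n)$. Boundedness of $\|B\|^2/n$ gives (ii). ∎

### B. Proof of Lemma 1

Let $Y=A+B+Z_1$. Let $\mathcal S$ be the event that $\|A+B\|^2\le nP$ and user 1 decodes correctly.

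*1) On $\mathcal S$, the output avoids exponentially small sets.* Let $f$ be the density of $B+Z_1$. Let $r$ be the centered Gaussian density with variance $\tau_1$ on the first $d$ coordinates and $N_1$ on the rest. By (3),
$$\mathbb E\big(\log(f/r)(B+Z_1)\big)_+\le D(f\|r)+1=o(n).$$
By (7) and Lemma 3(ii), $\log[r(Y-A)/\varphi_\tau(Y)]\le nR_1+o_P(n)$ on $\mathcal S$. So for any $c>0$ we have $f(Y-A)\le M_1e^{cn/2}\varphi_\tau(Y)$ on $\mathcal S$, except with probability $o(1)$. Summing over the disjoint decoding sets shows that
$$\int_{\mathcal E}\varphi_\tau\le e^{-cn}\quad\Longrightarrow\quad\Pr[\mathcal S,\,Y\in\mathcal E]\le e^{-cn/2}+o(1). \tag{9}$$

*2) Splitting the energy.* Let $\Pi$ project onto the eigenvectors of $\mathbb E[BB^{\mathsf T}]$ with eigenvalue above $2P_2$. By Lemma 3(ii),
$$2P_2\operatorname{tr}\Pi\le\mathbb E\|\Pi B\|^2=P_2\operatorname{tr}\Pi+o(n).$$
Thus $\operatorname{tr}\Pi$ and $\mathbb E\|\Pi B\|^2$ are $o(n)$. The vector $B^\circ=B-\Pi B$ satisfies $\mathbb E[B^\circ B^{\circ\mathsf T}]\preceq2P_2I$ and $\|B^\circ\|^2=npP_2+o_P(n)$.

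For a row $a$, round its coordinates along the selected eigenvectors toward zero to integers. Call the resulting vector in the range of $\Pi$ $v$, and give $a$ the label $\omega(a)=(\lfloor\|a\|^2\rfloor,v)$. For every $\delta>0$, the number of possible $v$ is at most $e^{\delta Cn}(\sum_{j\in\mathbb Z}e^{-\delta j^2})^{\operatorname{tr}\Pi}$. Hence there are $e^{o(n)}$ labels.

For a label $\omega=(k,v)$, put
$$U_\omega(b)=\frac{nP-k-\|b\|^2-2\langle v,b\rangle}{2\sqrt n}.$$
We rounded in an eigenbasis, so $\mathbb E\langle a-v,\Pi B\rangle^2\le\mathbb E\|\Pi B\|^2=o(n)$. Uniformly over the rows,
$$z(a,B)=U_{\omega(a)}(B)-\langle a,B^\circ\rangle/\sqrt n+o_P(1). \tag{10}$$

*3) Evaluating a characteristic function twice.* Fix $\xi,\zeta\in\mathbb R$ and define the deterministic functions
$$F_\omega(y)=\mathbb E\exp\!\big(\mathrm i\xi\langle y,B^\circ\rangle/\sqrt n+\mathrm i\zeta\arctan U_\omega(B)\big).$$
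Each depends only on the first $d$ coordinates of $y$ and is $|\xi|\sqrt{2P_2/n}$-Lipschitz. For a standard Gaussian vector $G$ and fixed $t>0$, uniformly in $y$ and $\omega$,
$$\mathbb E\,F_\omega(y+\sqrt t\,G)=e^{-\xi^2tpP_2/2}F_\omega(y)+o(1).$$
By Gaussian concentration, any fixed deviation from this mean has probability at most $e^{-cn}$ for large $n$.

First take $y=0$ and $t=\tau$. A union bound over the labels and (9) give
$$F_{\omega(A)}(Y)=e^{-\xi^2\tau pP_2/2}F_{\omega(A)}(0)+o_P(1)\quad\text{on }\mathcal S.$$
Next take $y=a$ and $t=\tau_1$. Lemma 3(i), applied for each row, gives
$$F_{\omega(A)}(Y)=e^{-\xi^2\tau_1pP_2/2}F_{\omega(A)}(A)+o_P(1).$$
Note that $(\tau-\tau_1)pP_2=\sigma_0^2$, and define
$$\operatorname{err}(a)=\iint\big|F_{\omega(a)}(a)-e^{-\xi^2\sigma_0^2/2}F_{\omega(a)}(0)\big|\,e^{-\xi^2-\zeta^2}d\xi\,d\zeta .$$
Comparing the two evaluations and using dominated convergence gives $\mathbb E[\mathbb 1_{\mathcal S}\operatorname{err}(A)]\to0$. So for some $\delta_n\to0$, the rows with $\operatorname{err}(a)>\delta_n$ contribute $o(1)$ to $\mathbb E\,s(A,B)$.

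*4) Passing to the limit.* Take any sequence of rows with $\operatorname{err}(a)\le\delta_n$. Every subsequence has a further subsequence along which $U_{\omega(a)}(B)$ converges in law to some $U\in[-\infty,\infty]$ and the integrand in $\operatorname{err}(a)$ tends to zero almost everywhere.

Almost-everywhere convergence of characteristic functions to a characteristic function implies weak convergence. Therefore
$$\big(\langle a,B^\circ\rangle/\sqrt n,\;U_{\omega(a)}(B)\big)\Rightarrow(T,U),$$
with $T$ independent of $U$. By (10) and the portmanteau theorem,
$$\limsup\mathbb E\,g(z(a,B))\le\mathbb E\,g(U-T)\le\sup_\beta\mathbb E\,g(\beta-T).$$
Since the sequence was arbitrary, the final bound holds uniformly over these rows. Bounding the minimum in the lemma by $g$ on these rows and by $s$ on the others completes the proof. ∎

### C. Proof of Theorem 1

Pass to a subsequence along which $\mathbb E(s(A,B)-\lambda)_+$ converges to its limit superior $\kappa$. We may assume $\kappa>0$.

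*1) Selecting columns.* At least a fraction $1/n$ of the columns have $\mathbb E(s(A,b)-\lambda)_+$ no smaller than its average minus $1/n$. Uniformly over these columns,
$$\mathbb E(s(A,b)-\lambda)_+\ge\kappa-o(1). \tag{11}$$
Each of them has $\Pr[s(A,b)\ge\kappa/3]\ge\kappa/2$ for large $n$. So some row $a_0$ has $s(a_0,b)\ge\kappa/3$ for at least a fraction $\kappa/2$ of them. Call this set of columns $\mathcal B$. Then $\log|\mathcal B|=\log M_2-O(\log n)$.

Translate rows and columns in opposite directions so that the first $d$ coordinates of $a_0$ vanish. Then $\|b\|\le\sqrt{nP}$ on $\mathcal B$. Moreover, $\mathcal B$ is a point-to-point code for user 2 in which every word is decoded with probability at least $\kappa/3$.

Rows of norm above $2\sqrt{nP}$ have $s=0$ on $\mathcal B$. Replace them by the zero vector, which preserves (11). From now on, $B$ is uniform on $\mathcal B$.

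*2) Coarse information bounds.* Let $W_t$ be a standard Brownian motion in $\mathbb R^d$, independent of $(A,B)$. Put
$$S_t=tB+W_t,\qquad \hat B_t=\mathbb E[B|S_t],\qquad m(t)=\mathbb E\|B-\hat B_t\|^2 .$$
The vector $S_t/t$ is $B$ plus noise of variance $1/t$, and $S_t$ is sufficient for $B$ given the path up to time $t$. Let $i_t$ be the information density of $(B,S_t)$, let $\bar i_t(b)=\mathbb E[i_t|B=b]$, and let $I(t)=\mathbb E\,i_t$.

Given $B$, the gradient of $i_t$ in $W_t$ is $B-\hat B_t$, which has norm $O(\sqrt n)$. We use the Gaussian Poincaré inequality
$$\operatorname{Var}F(W_t)\le t\,\mathbb E\|\nabla F(W_t)\|^2 .$$
It shows that $i_t$ has conditional variance $O(n)$ for $t\le h_2$. Convexity of relative entropy gives $0\le\bar i_t(b)\le Cn$.

Let $\mathcal D_b$ be the decoding set of $b$ in the point-to-point code, viewed as a set of values of $S_{h_2}$. Chebyshev's inequality and a change of measure give
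$$\Pr[S_{h_2}\in\mathcal D_b]\ge(\kappa/6)\,e^{-\bar i_{h_2}(b)-C\sqrt n}.$$
Summing over $b$ and using Jensen's inequality yields $I(h_2)\ge\log|\mathcal B|-C\sqrt n$, as in [8]. The same argument applies, with the same constant, to $B'$ uniform on any nonempty $\mathcal B'\subseteq\mathcal B$:
$$I(B';h_2B'+W_{h_2})\ge\log|\mathcal B'|-C\sqrt n. \tag{12}$$

For user 1, let $f$ be the density of $B+Z_1$, and put
$$\jmath_1=\log\frac{f(Y_1-A)}{\varphi_\tau(Y_1)},\qquad \alpha_1(b)=\frac{\bar i_{h_1}(b)-d\,\mathsf C(h_1P_2)}{\sqrt n}.$$
Identifying $W_{h_1}$ with $h_1Z_1'$, we obtain from (7)
$$\jmath_1=n\mathsf C(h_1P)-\sqrt n\,z(A,B)/\tau+H_{P,N_1}(A+B,Z_1)-i_{h_1}. \tag{13}$$
Since the decoding sets are disjoint,
$$\Pr[\text{user 1 is correct},\ \jmath_1\le\log M_1-\log n]\le1/n. \tag{14}$$

For a pair with $z\ge0$, the conditional mean of $\jmath_1$ is at most $nR_1-\sqrt n\,\alpha_1(b)+O(1)$, and its conditional variance is $O(n)$. If $\alpha_1(b)$ exceeds a large constant $C$, Chebyshev's inequality and (11) show that the event in (14) has probability at least $\kappa/2$ given $B=b$. Such columns therefore form a fraction $O(1/n)$. Since $\alpha_1=O(\sqrt n)$,
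$$\mathbb E(\alpha_1(B)-C)_+\to0. \tag{15}$$
In particular,
$$I(h_1)\le d\,\mathsf C(h_1P_2)+C\sqrt n,\qquad I(h_2)\ge d\,\mathsf C(h_2P_2)-C\sqrt n. \tag{16}$$

*3) The MMSE curve.* We use the identities $I'(t)=m(t)/2$ [17] and $m'(t)=-\mathbb E\operatorname{tr}[\operatorname{Cov}(B|S_t)^2]$ [18]. The second gives $m'\le-m^2/d$. Hence $\rho(t)=d/m(t)-t$ is positive and nondecreasing.

Put $P_*=1/\rho(h_1)$ and
$$\chi(t)=\frac1{t+\rho(t)}-\frac1{t+\rho(h_1)},\qquad u=\int_0^{h_1}\chi\ge0,\qquad v=-\int_{h_1}^{h_2}\chi\ge0 .$$
Then
$$\frac{I(h_1)}d=\mathsf C(h_1P_*)+\frac u2,\qquad \frac{I(h_2)-I(h_1)}d=\mathsf C(h_2P_*)-\mathsf C(h_1P_*)-\frac v2 . \tag{17}$$
Both $\mathsf C(h_1x)$ and $\mathsf C(h_2x)-\mathsf C(h_1x)$ have positive derivative in $x$. So (16) and (17) first give $P_*=P_2+O(n^{-1/2})$, and then $u,v=O(n^{-1/2})$.

Monotonicity of $\rho$ gives $\chi(t')\ge\chi(t)\ge0$ for $t'\le t\le h_1$. It also gives $|\chi(t')|\ge(h_1/h_2)^2|\chi(t)|$ for $h_1\le t\le t'\le h_2$. Thus $|\chi(t)|\le u/t$ in the first range and $|\chi(t)|\le Cv/(h_2-t)$ in the second. Consequently,
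$$m(t)=d\gamma(t)+o(n),\qquad \gamma(t):=\frac{P_2}{1+tP_2}, \tag{18}$$
whenever $\sqrt n\min\{t,h_2-t\}\to\infty$.

*4) Centering by a weak observation.* Let $t_0=n^{-1/4}$. With $Z'\sim\mathcal N(0,N_1I_d)$ independent of everything else,
$$\begin{aligned}
&\mathbb E\,D\big(P_{B-\hat B_{t_0}+Z'|S_{t_0}}\,\|\,\mathcal N(0,\tau_1I_d)\big)\\
&\quad=d\,\mathsf C(h_1P_2)+\frac{m(t_0)-dP_2}{2\tau_1}-I(t_0+h_1)+I(t_0)=o(n).
\end{aligned}\tag{19}$$
The last step uses (17), (18), $I(t_0+h_1)\ge I(h_1)$ and $I(t_0)=O(nt_0)$.

Apply Lemma 3(ii) conditionally on $(A,S_{t_0})$, once with the identity and once with a rank-one projection. This gives
$$\|B-\hat B_{t_0}\|^2=dP_2+o_P(n),\qquad \langle A+\hat B_{t_0},B-\hat B_{t_0}\rangle=o_P(n).$$

The center $\hat B_{t_0}$ is nearly a function of $B$. To see this, take two observations at time $t_0$ that are independent given $B$. Each of the two estimates differs from the joint estimate by $m(t_0)-m(2t_0)=o(n)$ in mean square. Hence $\mathbb E\|\hat B_{t_0}-\mathbb E[\hat B_{t_0}|B]\|^2=o(n)$.

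The vector $\tilde B=B-\mathbb E[\hat B_{t_0}|B]$ is a function of $B$ of norm $O(\sqrt n)$, and it satisfies
$$\|\tilde B\|^2=dP_2+o_P(n),\qquad\langle A+B,\tilde B\rangle=dP_2+o_P(n). \tag{20}$$

*5) Quadratic approximation.* For $t\in[h_1,h_2]$, define the estimator
$$\Lambda_t=\frac{\hat B_{t_0}+P_2S_t}{1+tP_2}.$$
Up to $o(\sqrt n)$ in $L^2$, its error $B-\Lambda_t$ equals $(\tilde B-P_2W_t)/(1+tP_2)$. By (20),
$$\varepsilon_n:=\frac1n\sup_{t\in[h_1,h_2]}\mathbb E\big|\|B-\Lambda_t\|^2-d\gamma(t)\big|\to0 .$$
Choose $\eta\le n^{-1/3}$ with $\eta\sqrt n\to\infty$ and $\eta\sqrt n\,\varepsilon_n\to0$. Set $t_2=h_2-\eta$.

For $t\in\{h_1,t_2\}$, sufficiency of $S_t$, orthogonality and (18) give
$$\mathbb E\|\hat B_t-\Lambda_t\|^2=\mathbb E\|B-\Lambda_t\|^2-m(t)=o(n).$$
The gradient of $H_{P_2,1/t}(\tilde B,W_t/t)$ in $W_t$ is $(\tilde B-P_2W_t)/(1+tP_2)$. It therefore differs from the gradient of $i_t$ by $o(\sqrt n)$ in $L^2$. The Poincaré inequality, applied given $B$, yields
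$$i_t=\bar i_t(B)+H_{P_2,1/t}(\tilde B,W_t/t)+o_P(\sqrt n),\qquad t\in\{h_1,t_2\}. \tag{21}$$

*6) A reference measure for user 2.* Equation (21) is not available at $t=h_2$, so we treat the last increment separately. Define a reference law for $(S_{t_0},S_{t_2},S_{h_2})$ as follows. The first two vectors have their true unconditional law. Given them, $S_{h_2}-S_{t_2}\sim\mathcal N(\eta\Lambda_{t_2},\eta I_d)$.

The log-likelihood ratio of the true law given $B$ against this reference is
$$\jmath_2=i_{t_2}+\frac\eta2\|B-\Lambda_{t_2}\|^2+\langle B-\Lambda_{t_2},W_{h_2}-W_{t_2}\rangle .$$
The middle term is $\eta d\gamma(t_2)/2+o(\sqrt n)$ in $L^1$. The last term has conditional mean zero and second moment $O(\eta n)$. Put
$$\alpha_2(b)=\frac{\mathbb E[\jmath_2|B=b]-d\,\mathsf C(h_2P_2)}{\sqrt n}.$$
Then (21) gives
$$\jmath_2=nR_2+\sqrt n\,\alpha_2(B)+H_{P_2,1/t_2}(\tilde B,W_{t_2}/t_2)+o_P(\sqrt n). \tag{22}$$
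For each fixed row, user 2's decoding sets correspond to disjoint sets of values of $S_{h_2}$. Therefore
$$\Pr[\text{user 2 is correct},\ \jmath_2\le\log|\mathcal B|-\log n]\le1/n. \tag{23}$$

The average of $\mathbb E[\jmath_2|B=b]$ over a subset $\mathcal B'$ is an average divergence from a fixed law. It is therefore at least the mutual information in (12). It follows that
$$\mathbb E[\alpha_2(B)\mathbb 1\{B\in\mathcal B'\}]\ge-C\Pr[B\in\mathcal B']-n^{-1/2}.$$
Taking $\mathcal B'=\{\alpha_2<-C\}$ gives
$$\mathbb E(-\alpha_2(B)-C)_+\to0. \tag{24}$$

*7) Comparing the means.* Since $\chi\le0$ beyond $h_1$, we have $I(t_2)\le d\,\mathsf C(t_2P_*)+du/2$. Together with (17) and a Taylor expansion, this gives
$$\mathbb E\alpha_1=\frac{d}{2\sqrt n}\Big(\frac{P_*-P_2}{\tau_1}+u\Big)+o(1),\qquad \mathbb E\alpha_2\le\frac{d}{2\sqrt n}\Big(\frac{P_*-P_2}{\tau_2}+u\Big)+o(1).$$
The right sides are bounded. By (15) and (24), both $\alpha_k(B)$ are then bounded in $L^1$.

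Put $\Delta=\mu_1\alpha_1-\mu_2\alpha_2$ and $\Theta=\mu_2(L_2-\alpha_2)$. Since $\mu_1/\tau_1=\mu_2/\tau_2$, $\mu_1>\mu_2$ and $u\ge0$, we have $\mathbb E\Delta\ge-o(1)$. By (15) and (24), also $\mathbb E(\Delta-C)_+\to0$. Hence, for every fixed $\delta>0$,
$$\Pr[\Delta\ge-\delta]\ge\frac{\delta}{C+\delta}-o(1).$$
Because $\Theta$ is tight, there is a $\theta$ such that, along a subsequence, the set
$$\mathcal G=\{b\in\mathcal B:\ \Delta(b)\ge-\delta,\ \ \theta\le\Theta(b)\le\theta+\delta\}$$
has probability bounded away from zero.

*8) Bounding the conditional success probability.* Write $z=z(A,B)$. By (13), (14), (20), (21) and Lemma 2,
$$s_1(A,B)\le Q\!\left(\frac{L_1+\alpha_1(B)+z/\tau}{\sqrt{V_1}}\right)+o_P(1)\qquad\text{on }\{0\le z\le n^{1/4}\}.$$
On $\{z>n^{1/4}\}$, (14), Chebyshev's inequality and tightness of $\alpha_1$ give $s_1=o_P(1)$. By (22), (23) and Lemma 2,
$$s_2(A,B)\le Q\big(\Theta(B)/\sigma_2\big)+o_P(1).$$
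Since $\mu_1(L_1+\alpha_1)=\ell-\Theta+\Delta$, these bounds combine to
$$s(A,B)\le\psi_{\ell-2\delta}(z,\theta)+o_P(1)\qquad\text{on }\{B\in\mathcal G\}. \tag{25}$$

*9) Applying Lemma 1.* By Markov's inequality, for each $n$ we can fix a value of $S_{t_0}$ given which:

- $\mathcal G$ has probability bounded away from zero;
- the divergence in (19) is $o(n)$;
- the bound (25) still holds.

Condition on this value and on $B\in\mathcal G$. Subtract the now constant vector $\hat B_{t_0}$ from the columns and add it to the rows. This changes neither $s$ nor $z$, and $A$ remains uniform and independent of $B$.

If a law $\nu$ has a mixture component $\nu'$ of weight $\pi$, then $\pi D(\nu'\|\cdot)\le D(\nu\|\cdot)+\log2$. So the conditioned column satisfies (3).

Let $g=(\psi_{\ell-2\delta}(\cdot,\theta)-\lambda)_+$. By (25), $(s-\lambda)_+\le\min\{s,g(z)\}+o_P(1)$. Inequality (11) holds for every column, so it survives the conditioning. Lemma 1 now gives
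$$\kappa\le\sup_\beta\mathbb E\big(\psi_{\ell-2\delta}(\beta-T,\theta)-\lambda\big)_+ .$$
Finally, $\psi_\ell$ is Lipschitz in $\ell$, uniformly in its arguments. Take the supremum over $\theta$ and let $\delta\to0$. ∎

### D. Achievability in Theorems 2 and 3

*1) A density bound.* With unit noise in $\mathbb R^k$, an input uniform on the sphere of radius $\varrho$ has output density
$$f_\varrho(y)=\varphi_1(y)\,e^{-\varrho^2/2}\,\mathbb E\cosh(\varrho\langle\Omega,y\rangle),$$
where $\Omega$ is a uniform unit vector. Hence $f_{\varrho'}\ge e^{-1/2}f_\varrho$ whenever $\varrho^2\le\varrho'^2\le\varrho^2+1$.

An $\mathcal N(0,vI_k)$ input has squared norm in $[kv,kv+1]$ with probability at least $c/\sqrt k$. Therefore
$$f_{\sqrt{kv}}\le C\sqrt k\,\varphi_{v+1}, \tag{26}$$
uniformly for $v$ in compact subsets of $(0,\infty)$. Sharper bounds appear in [3], [13], but (26) suffices. It extends to other noise variances by scaling, and to sums of independent shell inputs by convolution.

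*2) Codebooks.* Fix $\beta$ and $\theta$, and choose $\vartheta$ such that $\theta=\mu_2L_2-\tau p\vartheta/(2\tau_1)$. Put
$$P'=P-\frac{2\beta}{\sqrt n},\qquad P_2'=P_2+\frac{\vartheta}{\sqrt n}.$$
If $p=1$, let $J=M_1$; there are no tails in this case. Otherwise let $J=\lceil e^{n(p\mathsf C(P_1/\tau_1)+\delta)}\rceil$, where
$$0<\delta<\min\big\{\bar p\,\mathsf C(h_1P),\ p\mathsf C(P_1/\tau_2)-p\mathsf C(P_1/\tau_1)\big\}.$$

Draw independently and uniformly on spheres:

- $J$ heads in $\mathbb R^d$ of energy $d(P'-P_2')$;
- $M_1$ tails in $\mathbb R^{n-d}$ of energy $(n-d)P'$;
- $M_2$ columns in $\mathbb R^d$ of energy $dP_2'$.

Distribute the messages of user 1 as evenly as possible among the heads, and give each message its own tail. Then
$$z(A,B)=\beta-\langle A,B\rangle/\sqrt n\Rightarrow\beta-T .$$

*3) User 1.* Let $r$ be the centered Gaussian density with variance $P_2'+N_1$ on the first $d$ coordinates and $N_1$ on the rest. The decoder looks for the unique row with
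$$\frac{r(Y_1-a)}{\varphi_{P'+N_1}(Y_1)}\ge n^2M_1. \tag{27}$$
For $p<1$, it also requires the tail factor of this ratio to be at least $n^2M_1/J$.

By (26), the density of $Y_1$ is at most $Cn^{3/2}\varphi_{P'+N_1}$. A row with a different head is independent of $Y_1$, so it passes (27) with probability at most $Cn^{-1/2}/M_1$. At most $M_1/J$ wrong rows share the true head, and each passes the tail test with probability at most $Cn^{-3/2}J/M_1$. The true row passes the tail test with probability tending to one, because $\frac1n\log(M_1/J)\to\bar p\,\mathsf C(h_1P)-\delta$.

By (7), the logarithm of the ratio in (27) for the true row is
$$nR_1-\sqrt n\Big(\frac z\tau+\frac{p\vartheta}{2\tau_1}\Big)+H_{P',N_1}(A+B,Z_1)-H_{P_2',N_1}(B,Z_1')+o_P(\sqrt n).$$
By Lemma 2, given the transmitted words, it passes with probability $Q((z+\ell-\theta)/\sigma_1)+o_P(1)$.

*4) User 2.* The decoder first looks for the unique head $w$ with
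$$\varphi_{P_2'+N_2}(Y_2-w)\ge n^2J\,\varphi_{P'+N_2}(Y_2).$$
This step succeeds with probability tending to one, by (26) and $\lim\frac1n\log J<p\mathsf C(P_1/\tau_2)$. It then looks for the unique column with
$$\varphi_{N_2}(Y_2-w-b)\ge n^2M_2\,\varphi_{P_2'+N_2}(Y_2-w).$$
By (26), the probability that some wrong column passes is $o(1)$. For the true column, the log-ratio is
$$nR_2+\sqrt n\,\frac{p\vartheta}{2\tau_2}+H_{P_2',N_2}(B,Z_2)+O(1),$$
so it passes with probability $Q(\theta/\sigma_2)+o(1)$.

The noises are independent, so the success probability of the ensemble tends to $\mathbb E\,\psi_\ell(\beta-T,\theta)$. Some deterministic code does at least as well. Optimizing $\beta$ and $\theta$ proves Theorem 2.

*5) Several modes.* Take $\beta=0$ and draw $K$ independent row codebooks as above, with one common column codebook. The encoder chooses the mode with the smallest nonnegative $z$, and the decoders search all $K$ row codebooks.

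Each event of probability $o(1)$ above remains so after a union bound over the transmitted mode and the competing mode. The $K$ values of $z$ converge jointly to independent $\mathcal N(0,\sigma_0^2)$ variables. The success probability therefore tends to $\mathbb E\,\psi_\ell(z_K,\theta)$, which is the lower bound in (6). ∎
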